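\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\title{Approximability of the Explained Variance\\ in Factorial and Reduced $K$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorial $k$-means (FKM) and reduced $k$-means (RKM) clustering look for $k$ clusters together with a $q$-dimensional subspace, $q<k$. RKM maximizes the variance that the clusters explain in the subspace, and so does FKM on sphered data. We determine, up to constant factors, how much of this variance a polynomial-time algorithm can guarantee in the worst case. Relative to the best partition whose clusters have proportions at least $\omega$, where $\log_2(1/\omega)\ge\max\{k,4\}$, the optimal guarantee has order $k/(q\log(1/\omega))$ unless $\Pc=\NP$. The hardness holds on sphered data whose FKM loss is exactly zero. Without a bound on the proportions, principal component analysis followed by exact $k$-means guarantees a fraction of order $1/\log n$ for $n$ objects and fixed $k$ and $q$. Under the Gap Exponential Time Hypothesis, no polynomial-time algorithm has a guarantee of larger order. For $q=1$ and sphered data with two equal clusters and zero loss, the threshold for the attainable loss is exactly the $k$-means loss of a standard normal variable: a randomized algorithm comes arbitrarily close to it, and beating it by a fixed amount is $\NP$-hard.
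\end{abstract}

\noindent\textbf{Keywords:} subspace clustering, $k$-means, tandem clustering, hardness of approximation.

\section{Introduction}\label{intro}

Clusters in multivariate data are often visible in only a few directions. The simplest way to look for them is tandem clustering, which computes the leading principal components and then applies $k$-means to their scores. It has long been criticized, because directions of large variance may have nothing to do with the clusters (Arabie and Hubert (1994)). Two methods were designed to replace it by a joint optimization. For data $\bm{x}_1,\dots,\bm{x}_n\in\R^p$, reduced $k$-means (RKM; De Soete and Carroll (1994)) and factorial $k$-means (FKM; Vichi and Kiers (2001)) minimize
\[
\frac1n\sum_{i=1}^n\min_{j\le k}\|\bm{x}_i-A\bm{f}_j\|^2
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\min_{j\le k}\|A^T\bm{x}_i-\bm{f}_j\|^2,
\]
respectively, over centers $\bm{f}_j\in\R^q$ and $p\times q$ matrices $A$ with orthonormal columns.

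Terada (2012, 2013) proved strong consistency for both methods. Those theorems concern global minimizers. In practice the minimizer is sought by alternating least squares from many random starts, as recommended in Terada (2013). This leaves open how much of the advantage of joint optimization over tandem clustering can be guaranteed by a feasible computation.

We answer this question for worst-case data. A solution is measured by its between-cluster variance, the part of the variance in the subspace that the clusters explain. This is the quantity that RKM maximizes, and that FKM maximizes on sphered data. There are three results, all for $q<k$.
\begin{enumerate}
\item Take as a benchmark the best partition whose clusters have proportions at least $\omega$, and suppose that $L=\log_2(1/\omega)\ge\max\{k,4\}$. A polynomial-time algorithm attains a fraction $k/(180qL)$ of the benchmark. Unless $\Pc=\NP$, none attains more than $10^5k/(qL)$, even on sphered data whose FKM loss is zero (Theorem~\ref{T1}). In particular, on data for which two clusters explain all of the variance of some projection, it is $\NP$-hard to explain one percent of the variance of any projection, with any fixed number of clusters.
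\item For fixed $k$ and $q$, tandem clustering with an exact $k$-means step attains a fraction of order $1/\log n$ of the unrestricted optimum. Under the Gap Exponential Time Hypothesis, this is the best order for any polynomial-time algorithm (Theorem~\ref{T2}). In this worst-case sense, the procedure that FKM and RKM were meant to replace is an optimal way to compute them.
\item The hard data in these two results contain small clusters. Suppose instead that $q=1$ and that a projection of sphered data consists of two points of equal mass. A randomized algorithm finds a projection that is as well clustered as normal noise, up to any fixed error. Beating normal noise by a fixed amount is $\NP$-hard (Theorem~\ref{T3}).
\end{enumerate}

For ordinary $k$-means, exact optimization is $\NP$-hard when $k=2$ (Aloise et al.\ (2009)), while the within-cluster variance has an approximation scheme for each fixed $k$ (Kumar et al.\ (2010)). Neither fact determines the approximability of the between-cluster variance, which can be a tiny part of the total in high dimension. Our results cover this problem as the case $q=k-1$. Davis et al.\ (2021) study a closely related criterion for Gaussian mixtures and give evidence of average-case hardness when the sample size is below the square of the dimension.

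The closest earlier results concern the maximization of a positive semidefinite form over sign vectors. There the fraction $2/\pi$ is attainable (Nesterov (1998)) and is optimal unless $\Pc=\NP$ (Bri\"et et al.\ (2017), building on Guruswami et al.\ (2016)). The case $k=2$ of Theorem~\ref{T3} is essentially this result. Kernel clustering has similar constant-factor algorithms (Khot and Naor (2009)). The between-cluster variance differs from these objectives in that it divides by the cluster sizes. For a ratio objective of this kind, Bhaskara et al.\ (2012) excluded all constant factors under stronger hypotheses and noted the difficulty of doing so under $\Pc\ne\NP$. Our construction does this for their problem too (Corollary~\ref{C1}).

The hardness proof has two parts. First, a Boolean formula is encoded as a linear space of signed measures. Satisfying assignments give point masses, whereas a formula that is far from satisfiable forces the measures to be exponentially diffuse. Signed assignments go back to Dinur et al.\ (2003). The amplification uses the product argument of Dinur and Steurer (2014), and the size is kept small by using subsets in place of tuples, as in birthday repetition (Aaronson et al.\ (2014); Manurangsi and Raghavendra (2017)). The new point is the entrywise domination in (\ref{dom}), which lets that argument for nonnegative vectors control signed ones. Second, the measures are observed through random subsets of many different densities. A point mass gives the values $0$ and $1$ at every density. A diffuse measure gives values of a different magnitude at each density, and one cluster can account for only a bounded number of magnitudes.

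Section~\ref{s2} relates the clustering criteria, and Section~\ref{s3} gives the notation and hypotheses. Section~\ref{s4} proves two lemmas on scores with many magnitudes. The theorems are stated in Section~\ref{s5} and proved in Section~\ref{s6}. The estimate on signed measures is proved in Appendix~\ref{app}.

\section{Factorial $K$-means clustering}\label{s2}

Let $X$ be the $n\times p$ data matrix. Throughout, its columns are centered, $S=X^TX/n$, and $1\le q<\min\{k,p\}$. Let $U$ be a partition of the objects into $\#U$ nonempty clusters, and let $\bar{\bm{x}}_T$ be the mean of a cluster $T$. For a $p\times q$ matrix $A$ with $A^TA=I_q$, the between-cluster variance is
\[
B(A,U)=\sum_{T\in U}\frac{|T|}{n}\|A^T\bar{\bm{x}}_T\|^2 .
\]
For both methods the best centers are the points $A^T\bar{\bm{x}}_T$. The losses then become
\begin{equation}\label{losses}
FKM(A,U)=\operatorname{tr}(A^TSA)-B(A,U),\qquad
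RKM(A,U)=\operatorname{tr}S-B(A,U).
\end{equation}
Hence RKM maximizes $B$, and FKM does the same when $S=I_p$.

Given $U$, the best $A$ is found from an eigenvalue problem. We therefore ask an algorithm only for a partition, and credit it with
\[
B_q(U)=\max_AB(A,U).
\]
This is at most the between-cluster variance in the full space,
\begin{equation}\label{full}
B(U)=\sum_{T\in U}\frac{|T|}{n}\|\bar{\bm{x}}_T\|^2=\sum_{T\in U}\frac{\|X^T\bm{1}_T\|^2}{n|T|},
\end{equation}
where $\bm{1}_T$ is the indicator vector of $T$. Equality holds when $\#U\le q+1$, since the cluster means then span at most $q$ dimensions.

\section{Preliminaries}\label{s3}

The norm $\|\cdot\|$ is the Euclidean norm, without normalization. For a centered vector $v\in\R^n$, let $\Var(v)=\|v\|^2/n$, and let $W_k(v)$ be the minimal $k$-means loss of its entries. The corresponding partition is computable in polynomial time by dynamic programming. For fixed $k$ and $q$, exact $k$-means in $\R^q$ also takes polynomial time (Inaba et al.\ (1994)).

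Our benchmark is
\[
B^\ast(\omega)=\max\{B_q(U)\mid \#U\le k,\ |T|\ge\omega n\text{ for all }T\in U\}.
\]
The unrestricted optimum is $B^\ast=B^\ast(1/n)$. The partition returned by an algorithm may have clusters of any size.

Inputs are rational. To avoid square roots, we call the data \emph{sphered} if $I_p\preceq S\preceq(1+1/n)I_p$. For such data, $FKM(A,U)$ lies between $q-B(A,U)$ and $q-B(A,U)+q/n$. Borrowing a term from Timmerman et al.\ (2010), we call the data \emph{$(q,\omega)$-ideal} if $FKM(A,U)=0$ for some $A$ and some partition into $q+1$ clusters of proportions at least $\omega$. We say \emph{$q$-ideal} when $\omega=1/n$. By (\ref{losses}), sphered $(q,\omega)$-ideal data have $B^\ast(\omega)\ge q$.

A \emph{formula} is a conjunction of $N$ clauses, each a disjunction of literals on three distinct variables. It is \emph{$\gamma$-unsatisfiable} if every assignment violates at least $\gamma N$ clauses. An algorithm \emph{distinguishes} two kinds of inputs if it accepts all of the first kind and rejects all of the second. We use the following theorem and hypothesis.
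\begin{description}
\item[PCP theorem] (see H\aa stad (2001)). For some $\gamma>0$, it is $\NP$-hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable ones.
\item[Gap Exponential Time Hypothesis] (Gap-ETH; Dinur (2016), Manurangsi and Raghavendra (2017)). For some $\gamma,\beta>0$, no algorithm distinguishes satisfiable formulas from $\gamma$-unsatisfiable ones in time $O(2^{\beta N})$.
\end{description}

We also use the standard construction of four-wise independent variables. If $h$ is a uniformly random polynomial of degree at most three over a finite field, its values at any four distinct points are independent and uniform. In particular, $n$ four-wise independent uniform signs can be generated on a sample space of size polynomial in $n$.

\section{Scores with many magnitudes}\label{s4}

The first lemma shows that $k$ clusters can capture about $k$ out of $L$ dyadic magnitudes. Dyadic rounding of this type is familiar from comparisons of eigenvalues with discrepancy (Bollob\'as and Nikiforov (2004)).

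\begin{lemma}\label{L1}
Let $2\le k\le L$, let $b\ge0$, and let $v\in\R^n$ be centered. Suppose that numbers $0\le r_i\le2^{L/2}$ satisfy $n^{-1}\sum_ir_i^2\le1$ and $n^{-1}\sum_ir_i|v_i|\ge b$. Then
\[
\Var(v)-W_k(v)\ge\frac{kb^2}{30L}.
\]
\end{lemma}
\begin{proof}
Round each $r_i$ up to the nearest $\tilde r_i\in\{1,2,4,\dots,2^{\lceil L/2\rceil}\}$. Then $\tilde r_i^2\le1+4r_i^2$. Partition the objects according to $\tilde r_i$ and to whether $v_i\ge0$. There are at most $L+4\le3L$ cells. Let $\bar v_T$ be the mean of $v$ on a cell $T$. On each cell, $\tilde r_i$ is constant and $v$ does not change sign, so the Cauchy--Schwarz inequality gives
\[
b^2\le\Bigl(\frac1n\sum_i\tilde r_i|v_i|\Bigr)^2\le5\sum_T\frac{|T|}{n}\bar v_T^2 .
\]
Keep the $k-1$ cells with the largest terms, or all cells if there are fewer, and merge the others. The resulting partition has between-cluster variance at least $(k-1)b^2/(15L)\ge kb^2/(30L)$.
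\end{proof}

The second lemma goes in the opposite direction. Its bound does not depend on the number of layers.

\begin{lemma}\label{L2}
Let a finite set be partitioned into layers of sizes $n_1,n_2,\dots$, with $n_{j+1}\ge2n_j$. Suppose that a function $f$ on this set and a number $E\ge0$ satisfy
\[
n_j\sum_{i\text{ in layer }j}f_i^4\le E^2\qquad\text{for every }j.
\]
Then $\sum_{i\in T}|f_i|\le10\sqrt{E|T|}$ for every subset $T$.
\end{lemma}
\begin{proof}
By H\"older's inequality, layer $j$ contributes at most $\sqrt E\,\min\{|T|,n_j\}^{3/4}n_j^{-1/4}$. The layers with $n_j\le|T|$ therefore contribute at most $\sqrt{E|T|}/(1-2^{-1/2})$ in total. The other layers contribute at most $\sqrt{E|T|}/(1-2^{-1/4})$. The two constants sum to less than $10$.
\end{proof}

\section{Approximation theorems}\label{s5}

\subsection{Diffuseness of signed assignments}

Fix a formula. For a set $J$ of clauses, let $\Omega_J$ be the set of assignments to the variables occurring in $J$ that satisfy every clause of $J$. Thus $|\Omega_J|\le7^{|J|}$, and $\Omega_\emptyset$ is a single point. We regard a vector $a_J\in\R^{\Omega_J}$ as a signed measure, which is zero if $\Omega_J$ is empty.

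A \emph{consistent family of order $t$} is a family $a=(a_J)_{|J|\le t+1}$ such that, whenever $J'\subset J$, the measure $a_{J'}$ is the image of $a_J$ under restriction of assignments. In particular, every $a_J$ has total mass $a_\emptyset$. The consistent families form a linear space. A satisfying assignment of the formula gives a consistent family of unit point masses.

\begin{prop}\label{P1}
For every $\gamma\in(0,1]$ there are $\kappa,\delta\in(0,1/2]$ with the following property. If the formula is $\gamma$-unsatisfiable and $1\le t\le\delta N$, then every consistent family of order $t$ satisfies
\[
\sum_{|J|=t}\|a_J\|_\infty^2\le2^{-\kappa t}\sum_{|J|=t}\|a_J\|^2 .
\]
\end{prop}
\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

\subsection{Optimal guarantees for FKM and RKM clustering}

The first theorem determines the best polynomial-time guarantee up to an absolute constant.

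\begin{theorem}\label{T1}
Fix $q<k$ and a rational $\omega>0$ such that $L=\log_2(1/\omega)\ge\max\{k,4\}$.
\begin{enumerate}
\item[(i)] There is a deterministic polynomial-time algorithm that, for all data, returns a partition with $\#U\le k$ and
\[
B_q(U)\ge\frac{k}{180\,qL}\,B^\ast(\omega).
\]
\item[(ii)] Unless $\Pc=\NP$, no polynomial-time algorithm distinguishes sphered $(q,\omega)$-ideal data from sphered data in which every partition satisfies $B(U)\le10^5\,\#U/L$. Under the same assumption, no polynomial-time algorithm returns, for all sphered $(q,\omega)$-ideal data, a partition with $\#U\le k$ and
\[
B_q(U)>\frac{10^5k}{qL}\,B^\ast(\omega).
\]
\end{enumerate}
\end{theorem}

In terms of the FKM loss, part (ii) separates the value $0$ from the value $q-10^5k/L$. The trivial partition has loss about $q$. For small $\omega$, the algorithm therefore cannot guarantee a noticeable improvement on not clustering at all, even if it may use $o(L)$ clusters in place of $q+1$.

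The next theorem removes the bound on the proportions.

\begin{theorem}\label{T2}
Fix $q<k$.
\begin{enumerate}
\item[(i)] If $n\ge2^k$, exact $k$-means on the first principal component, or on the first $q$ principal components, gives a partition with
\[
B_q(U)\ge\frac{k}{30\,q\log_2n}\,B^\ast .
\]
\item[(ii)] Assume Gap-ETH. For every polynomial-time algorithm returning at most $k$ clusters, there is a constant $C$ with the following property. For infinitely many $n$, there are sphered $q$-ideal data with $n$ objects on which the output satisfies
\[
B_q(U)\le\frac{Ck}{q\log_2n}\,B^\ast .
\]
\item[(iii)] Assume instead that $\NP$ is not contained in quasi-polynomial time. Then, for every $\epsilon\in(0,1)$, the conclusion of (ii) holds with the bound $(\log_2n)^{-1+\epsilon}B^\ast$.
\end{enumerate}
\end{theorem}

For equal clusters we obtain an exact threshold. Let $e_k$ be the minimal $k$-means loss of the standard normal distribution on $\R$. For example, $e_2=1-2/\pi$.

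\begin{theorem}\label{T3}
Let $q=1$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Given $k$ and sphered $(1,1/2)$-ideal data, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a vector $\bm{w}\ne0$ such that
\[
W_k(X\bm{w})\le(e_k+\epsilon)\Var(X\bm{w}).
\]
\item[(ii)] Unless $\Pc=\NP$, no polynomial-time algorithm distinguishes sphered $(1,1/2)$-ideal data from sphered data in which
\[
W_k(X\bm{w})\ge(e_k-\epsilon)\Var(X\bm{w})\qquad\text{for all $\bm{w}$ and all $k$.}
\]
\end{enumerate}
\end{theorem}

The reductions are deterministic. Hence Theorems~\ref{T1}(ii) and~\ref{T3}(ii) also apply to randomized algorithms unless $\NP\subset\mathsf{BPP}$. This includes alternating least squares with polynomially many random starts and iterations, whatever polynomial-time rule generates the starts.

\section{Proofs of the theorems}\label{s6}

\subsection{The algorithms}

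\begin{proof}[Proof of Theorem~\ref{T2}(i)]
Let $\lambda_1$ be the largest eigenvalue of $S$. Then $B^\ast\le q\lambda_1$, so we may assume that $\lambda_1>0$. Let $v$ be the vector of scores on the first principal component. Apply Lemma~\ref{L1} with $r_i=|v_i|/\sqrt{\lambda_1}\le\sqrt n$, $L=\log_2n$ and $b=\sqrt{\lambda_1}$. It shows that exact $k$-means on $v$ explains at least $k\lambda_1/(30\log_2n)$. Adding coordinates cannot decrease the variance explained by a partition, so the same bound holds for exact $k$-means on $q$ components.
\end{proof}

The argument applies to any unit direction, with its variance in place of $\lambda_1$. A numerical approximation of the first component therefore suffices, with a slightly smaller constant.

\begin{proof}[Proof of Theorem~\ref{T1}(i)]
We may assume that $B^\ast(\omega)>0$. For vectors $\bm{u}_1,\dots,\bm{u}_n\in\R^n$, put $Y=n^{-1}\sum_i\bm{x}_i\bm{u}_i^T$, and consider the problem
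\begin{equation}\label{sdp}
\text{maximize }\|Y\|_F^2\quad\text{subject to}\quad
\frac1n\sum_i\|\bm{u}_i\|^2\le1,\qquad\max_i\|\bm{u}_i\|^2\le\frac1\omega,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. This is a semidefinite program in the Gram matrix of the $\bm{u}_i$.

Its value is at least $B^\ast(\omega)/q$. Indeed, let $(A,U)$ attain $B^\ast(\omega)$. Some column $\bm{w}$ of $A$ explains a variance $b_0^2\ge B^\ast(\omega)/q$. For $i\in T\in U$, put $y_i=\bm{w}^T\bar{\bm{x}}_T/b_0$. Then
\[
\frac1n\sum_iy_i^2=1,\qquad y_i^2\le\frac1\omega,\qquad\frac1n\sum_iy_i\bm{w}^T\bm{x}_i=b_0 .
\]
Taking $\bm{u}_i$ to be $y_i$ times a fixed unit vector gives a feasible point of value at least $b_0^2$.

Compute in polynomial time a feasible point of (\ref{sdp}) whose value $s$ is at least half the optimum, and let $r_i=\|\bm{u}_i\|$. As in Alon and Naor (2006), let $\bm{\xi}\in\{\pm1\}^n$ have four-wise independent uniform coordinates. For every $\bm{z}$ we have $\E(\bm{z}^T\bm{\xi})^2=\|\bm{z}\|^2$ and $\E(\bm{z}^T\bm{\xi})^4\le3\|\bm{z}\|^4$. H\"older's inequality then gives $\E|\bm{z}^T\bm{\xi}|\ge\|\bm{z}\|/\sqrt3$. Therefore
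\[
\E\,\frac1n\sum_ir_i|\bm{x}_i^TY\bm{\xi}|
\ge\frac1{\sqrt3\,n}\sum_i\|\bm{u}_i\|\,\|Y^T\bm{x}_i\|
\ge\frac1{\sqrt3\,n}\sum_i\bm{x}_i^TY\bm{u}_i=\frac{s}{\sqrt3}.
\]
Also $\E\|Y\bm{\xi}\|\le\sqrt s$. Hence, for some $\bm{\xi}$ with $Y\bm{\xi}\ne0$, the scores $v=XY\bm{\xi}/\|Y\bm{\xi}\|$ satisfy the assumptions of Lemma~\ref{L1} with $b^2=s/3\ge B^\ast(\omega)/(6q)$.

The algorithm runs through the sample space of $\bm{\xi}$, solves each one-dimensional $k$-means problem, and keeps the partition that explains the most variance. By Lemma~\ref{L1}, that partition explains at least $kB^\ast(\omega)/(180qL)$.
\end{proof}

\subsection{The hard data}

Fix $\gamma$, and let $\kappa$ and $\delta$ be given by Proposition~\ref{P1}.

\begin{lemma}\label{L3}
Let $M$ and $t$ be positive integers with $3M/\kappa\le t\le\delta N$. From a formula one can construct, in time polynomial in $m$, a rational basis of a subspace $\mathcal{V}\subset\R^m$, where
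\[
\binom Nt2^{12t}\le m\le\binom Nt2^{14t},
\]
such that the following statements hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then $\mathcal{V}$ contains an indicator $\bm{1}_T$ with $4^{-M}\le|T|/m\le1/2$.
\item[(b)] If the formula is $\gamma$-unsatisfiable, then
\begin{equation}\label{flat}
\langle v,\bm{1}_T\rangle^2\le\frac{541}{M}\,\|v\|^2|T|\qquad\text{for all $v\in\mathcal{V}$ and all $T$.}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Identify the field $\mathbb{F}$ of $8^t$ elements with $\{0,1\}^{3t}$. For every set $J$ of $t$ clauses, embed $\Omega_J$ in $\mathbb{F}$. There are $n_0=2^{12t}$ polynomials $h$ of degree at most three over $\mathbb{F}$. For $1\le j\le2M$, let $g_{j,h}(z)$ be $1$ if the first $j$ bits of $h(z)$ vanish, and $0$ otherwise. For uniform $h$, the variables $g_{j,h}(z)$, $z\in\Omega_J$, are four-wise independent with mean $2^{-j}$.

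The coordinates of $\R^m$ are divided into blocks, one for each $J$ with $|J|=t$. Each block has $2M$ layers. Layer $j$ contains $2^{j+\min\{j,M\}}$ coordinates for each $h$, so its size is
\[
n_j=n_0\,2^{j+\min\{j,M\}} .
\]
A consistent family $a$ of order $t$ defines a vector $v$, whose value at every coordinate belonging to $(J,j,h)$ is
\[
\sum_{z\in\Omega_J}a_J(z)\,g_{j,h}(z).
\]
Let $\mathcal{V}$ be the space of these vectors. A block has at most $2^{12t+3M+1}\le2^{14t}$ coordinates, which gives the bounds on $m$. Since $t\le N/2$, the linear system defining consistent families has size polynomial in $m$. Gaussian elimination thus gives a basis in polynomial time.

\emph{Proof of (a).} Use the point masses of a satisfying assignment. Then $v$ takes only the values $0$ and $1$, and the proportion of ones in layer $j$ is $2^{-j}\in[4^{-M},1/2]$.

\emph{Proof of (b).} Write $v=\mu+\phi$, where $\mu$ equals $2^{-j}a_\emptyset$ on layer $j$ of every block. The vector $\phi$ has mean zero on each layer, so $\|v\|^2=\|\mu\|^2+\|\phi\|^2$. Let $\mu_J$, $\phi_J$ and $T_J$ be the restrictions to block $J$.

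The squared norm of $\mu_J$ on layer $j$ is $n_j4^{-j}a_\emptyset^2$. This is at most $n_0a_\emptyset^2$, with equality for $j\le M$. Since $\mu_J$ is constant on layers, Lemma~\ref{L2} applies with $E=n_0a_\emptyset^2\le\|\mu_J\|^2/M$. It gives
\begin{equation}\label{mean}
\sum_{i\in T_J}|\mu_i|\le10\,\|\mu_J\|\sqrt{|T_J|/M}.
\end{equation}

By pairwise independence, $\|\phi_J\|^2=Z\|a_J\|^2$, where
\[
Z=\sum_{j=1}^{2M}n_j2^{-j}(1-2^{-j})\ge\tfrac12Mn_02^M .
\]
Call $J$ \emph{diffuse} if $\|a_J\|_\infty^2\le4^{-M}\|a_J\|^2$. For such $J$, four-wise independence bounds the average of $\phi_i^4$ over layer $j$ by
\[
2^{-j}\|a_J\|_\infty^2\|a_J\|^2+3\cdot4^{-j}\|a_J\|^4\le4\cdot4^{-j}\|a_J\|^4 .
\]
Since $n_j2^{-j}\le n_02^M$, Lemma~\ref{L2} applies with $E=2n_02^M\|a_J\|^2\le4\|\phi_J\|^2/M$. Thus, for diffuse $J$,
\begin{equation}\label{fluct}
\sum_{i\in T_J}|\phi_i|\le20\,\|\phi_J\|\sqrt{|T_J|/M}.
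\end{equation}

For the remaining blocks, Proposition~\ref{P1} and $\kappa t\ge3M$ give
\begin{equation}\label{rest}
\sum_{J\text{ not diffuse}}\|\phi_J\|^2\le Z\,4^M\sum_J\|a_J\|_\infty^2\le2^{2M-\kappa t}\|\phi\|^2\le\frac{\|\phi\|^2}{M}.
\end{equation}
Summing (\ref{mean}) and (\ref{fluct}) over the blocks, and using (\ref{rest}) and the Cauchy--Schwarz inequality, we obtain
\[
|\langle v,\bm{1}_T\rangle|\le(10\|\mu\|+21\|\phi\|)\sqrt{|T|/M}.
\]
This implies (\ref{flat}), because $10^2+21^2=541$.
\end{proof}

We now turn the subspace into a data matrix.

\begin{lemma}\label{L4}
Under the assumptions of Lemma~\ref{L3}, put $n=(q+1)m$. In time polynomial in $n$, one can either conclude correctly that the formula is not satisfiable, or construct sphered data with $n$ objects and $p>q$ such that the following statements hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, the data are $(q,4^{-M}/(q+1))$-ideal.
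\item[(b)] If the formula is $\gamma$-unsatisfiable, every partition satisfies $B(U)\le10^4\,\#U/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal{W}\subset\R^n$ be the direct sum of $q+1$ copies of $\mathcal{V}$ on disjoint sets of coordinates. Let $\mathcal{W}_0=\{v-\bar v\bm{1}\mid v\in\mathcal{W}\}$, where $\bar v$ is the mean of $v$, and put $p=\dim\mathcal{W}_0$.

If the formula is satisfiable, $\mathcal{W}$ contains the indicators of disjoint sets $T_1,\dots,T_{q+1}$. Each has proportion at least $4^{-M}/(q+1)$, and their union has proportion at most $1/2$. The centered indicators are then linearly independent, so $p>q$. If $p\le q$, we therefore report that the formula is not satisfiable.

Otherwise, compute a rational orthogonal basis of $\mathcal{W}_0$. Scale its vectors by rational numbers so that their variances lie in $[1,1+1/n]$, and use them as the columns of $X$. These data are sphered.

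For (a), choose $A$ so that the columns of $XA$ span the centered indicators of $T_1,\dots,T_q$. Then $A^T\bm{x}_i$ is constant on each of these sets and on the complement of their union. The FKM loss of this partition is zero.

For (b), put $\theta=541/M$, and let $\Pi$ be the orthogonal projection onto $\mathcal{W}_0$. We claim that $\|\Pi\bm{1}_T\|^2\le8\theta|T|$ for all $T$. This is trivial if $\theta>1/2$, so suppose that $\theta\le1/2$. By the Cauchy--Schwarz inequality over the copies, (\ref{flat}) holds on $\mathcal{W}$. Applied to the set of all coordinates, it gives $n\bar v^2\le\theta\|v\|^2$. Hence $v_0=v-\bar v\bm{1}$ satisfies $\|v_0\|^2\ge\|v\|^2/2$, and
\[
|\langle v_0,\bm{1}_T\rangle|\le|\langle v,\bm{1}_T\rangle|+|\bar v|\,|T|
\le2\|v\|\sqrt{\theta|T|}\le\|v_0\|\sqrt{8\theta|T|}.
\]
This proves the claim. Since $XX^T/n\preceq2\Pi$, equation (\ref{full}) gives $B(U)\le16\theta\,\#U\le10^4\,\#U/M$.
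\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(ii)]
Take $\gamma$ from the PCP theorem, $M=\lfloor L/4\rfloor\ge L/8$ and $t=\lceil3M/\kappa\rceil$. These are constants, so $n$ is polynomial in $N$. Formulas with $N<t/\delta$ are decided by enumeration. Since $q+1\le L\le2^{L/2}$, we have $4^{-M}/(q+1)\ge\omega$. Lemma~\ref{L4} therefore reduces the problem in the PCP theorem to the stated distinguishing problem.

An algorithm with the stated approximation guarantee would return a partition with $B(U)\ge B_q(U)>10^5k/L$ on the ideal data, because $B^\ast(\omega)\ge q$ there. No partition with at most $k$ clusters has this property on data of the second kind. Computing the rational number $B(U)$ would thus distinguish the two kinds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(ii) and (iii)]
For (ii), take $\gamma$ and $\beta$ from Gap-ETH. Constructing the data, running the given algorithm and computing $B(U)$ take time $O(n^d)$ for some constant $d$. Put $t=\lfloor\delta'N\rfloor$ and $M=\lfloor\kappa t/3\rfloor$, where $0<\delta'\le\delta$. Since
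\[
n\le(q+1)(2^{14}eN/t)^t,
\]
a sufficiently small constant $\delta'$ makes the total time $O(2^{\beta N})$. For this $\delta'$, there is a constant $C_1$ such that $\log_2n\le C_1M$ for all large $N$. Set $C=10^4C_1$.

For large $\gamma$-unsatisfiable formulas, Lemma~\ref{L4} shows that the output has $B(U)\le Ck/\log_2n$. Suppose that the conclusion of (ii) fails for this $C$. Since $n\to\infty$ with $N$ and $B^\ast\ge q$ on sphered ideal data, the output then has $B(U)>Ck/\log_2n$ for all large satisfiable formulas. This contradicts Gap-ETH.

For (iii), take $\gamma$ from the PCP theorem and an integer $b$ with $b/(b+1)>1-\epsilon$. Put $t=\lceil(\log_2N)^b\rceil$ and $M=\lfloor\kappa t/3\rfloor$. Then $n$ is quasi-polynomial in $N$, and $\log_2n=O(M^{(b+1)/b})$. Hence $10^4k/M\le(\log_2n)^{-1+\epsilon}$ for large $N$. If the conclusion failed, the same test would solve an $\NP$-hard problem in quasi-polynomial time.
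\end{proof}

Lemma~\ref{L3} also applies to the problem QP-Ratio of Bhaskara et al.\ (2012). It asks for the maximum of $\sum_{i\ne j}c_{ij}y_iy_j/\|y\|^2$ over nonzero $y\in\{-1,0,1\}^m$.

\begin{col}\label{C1}
QP-Ratio is $\NP$-hard to approximate within any constant factor.
\end{col}
\begin{proof}
Let $(c_{ij})$ be the orthogonal projection onto $\mathcal{V}$, with $M$ a large constant and $t=\lceil3M/\kappa\rceil$. Every coordinate is repeated at least four times, so $0\le c_{ii}\le1/4$. For a satisfiable formula, the indicator in $\mathcal{V}$ has value at least $3/4$. For a $\gamma$-unsatisfiable formula, applying (\ref{flat}) to the positive and negative parts of $y$ bounds every value by $1082/M$.
\end{proof}

\subsection{Two equal clusters}

\begin{proof}[Proof of Theorem~\ref{T3}]
(i) Since the data are centered, some $\bm{w}_0$ has $\bm{w}_0^T\bm{x}_i=\pm1$ for all $i$. Sphering gives $\|\bm{w}_0\|\le1$. Semidefinite programming therefore finds a matrix $\Gamma\succeq0$ such that $\sigma_i=(\bm{x}_i^T\Gamma\bm{x}_i)^{1/2}$ satisfies $|\sigma_i-1|\le\epsilon/16$ for every $i$. Draw $\bm{w}$ from $N(0,\Gamma)$, and put $v=X\bm{w}$. Then $v_i$ has law $N(0,\sigma_i^2)$. Using the optimal centers of the standard normal distribution for the first bound, we have
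\[
\E W_k(v)\le(\sqrt{e_k}+\epsilon/16)^2\le e_k+\epsilon/4,\qquad
\E\Var(v)\ge1-\epsilon/8,\qquad\E\bigl[\Var(v)^2\bigr]\le4 .
\]
Thus $\Delta=(e_k+\epsilon)\Var(v)-W_k(v)$ satisfies $\E\Delta\ge\epsilon/2$ and $\Delta\le2\Var(v)$. By the Cauchy--Schwarz inequality, $\Delta>\epsilon/4$ with probability at least $\epsilon^2/256$. Repeating the draw $O(\epsilon^{-2})$ times proves (i). The margin $\epsilon/4$ allows the draws to be made in finite precision.

(ii) Let $g$ have independent uniform signs. By Lindeberg's theorem, $\langle a,g\rangle/\|a\|$ converges in law to $N(0,1)$ as $\|a\|_\infty/\|a\|\to0$. The second moments all equal one, so the convergence also holds in the quadratic Wasserstein distance. The square root of the minimal $k$-means loss is $1$-Lipschitz for that distance, for every $k$. Hence there is $\zeta>0$ such that, whenever $\|a\|_\infty^2\le\zeta\|a\|^2$, the $k$-means loss of $\langle a,g\rangle$ is at least $(e_k-\epsilon/2)\|a\|^2$ for all $k$.

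Take $\gamma$ from the PCP theorem, and fix $t$ with $2^{-\kappa t}\le\zeta\epsilon/2$. We may assume that $N\ge t/\delta$. For $|J|=t$, embed $\Omega_J$ in $\{1,\dots,7^t\}$. Let block $J$ have one coordinate for each $g\in\{\pm1\}^{7^t}$, and let a consistent family give this coordinate the value $\langle a_J,g\rangle$. The resulting vectors are centered on every block. Take the direct sum of two copies of this space and form sphered data from it as in Lemma~\ref{L4}.

A satisfying assignment, used in both copies, gives a vector with the values $\pm1$ in equal numbers. In that case the data are $(1,1/2)$-ideal and $p\ge2$. If $p<2$, we reject the formula.

Now let the formula be $\gamma$-unsatisfiable, and let $v$ be any vector in the space. By Proposition~\ref{P1}, the blocks with $\|a_J\|_\infty^2>\zeta\|a_J\|^2$ carry at most a fraction $\epsilon/2$ of $\|v\|^2$. Allowing separate centers for each block can only reduce the loss. If $e_k\ge\epsilon$, it follows that
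\[
W_k(v)\ge(e_k-\epsilon/2)(1-\epsilon/2)\Var(v)\ge(e_k-\epsilon)\Var(v).
\]
If $e_k<\epsilon$, the required bound is trivial.
\end{proof}

\section{Conclusion}\label{s7}

We determined the order of the explained variance that can be guaranteed in polynomial time for RKM, and for FKM on sphered data. In the range of Theorem~\ref{T1}, and assuming $\Pc\ne\NP$, it is governed by the logarithm of the smallest cluster proportion. With no bound on that proportion, tandem clustering has the optimal order for fixed $k$ and $q$ under Gap-ETH.

These are worst-case results with growing dimension, and the constants are far from optimized. They do not say that tandem clustering performs as well as FKM or RKM on typical data. They show that a guarantee for computing these estimators needs assumptions on the directions that carry no clusters, since zero loss in the cluster subspace is not enough.

We have not proved Theorem~\ref{T2}(ii) under $\Pc\ne\NP$ alone. The optimal guarantee for $k>\log_2(1/\omega)$ also remains open, apart from the case in Theorem~\ref{T3}.

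\appendix
\section{Diffuseness of consistent families}\label{app}

Fix a $\gamma$-unsatisfiable formula. Let $\mathcal{I}$ be the set of pairs $(c,\alpha)$, where $c$ is a clause and $\alpha$ is one of its seven satisfying assignments. Write $u\in c$ if the variable $u$ occurs in $c$, and let $d_u\ge1$ be the number of clauses containing $u$. Square brackets denote indicators. Define symmetric nonnegative matrices on $\mathcal{I}$ by
\begin{align*}
H\bigl((c,\alpha),(c',\alpha')\bigr)&=\frac1N+\sum_{u\in c,\ u\in c'}\frac{[\alpha(u)=\alpha'(u)]}{3d_u},\\
D\bigl((c,\alpha),(c',\alpha')\bigr)&=[c=c']\Bigl(1+\frac13\sum_{u\in c}[\alpha(u)=\alpha'(u)]\Bigr).
\end{align*}
Both have row sums at most $11$, and the diagonal entries of $D$ equal $2$.

Call $f\in\R^{\mathcal{I}}$ \emph{balanced} if it has the following two properties:
\begin{itemize}
\item the sum $\sum_\alpha f(c,\alpha)$ has the same value $s$ for all $c$;
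\item for every variable $u$ and bit $b$, the sum $\sum_{\alpha:\alpha(u)=b}f(c,\alpha)$ has the same value $s(u,b)$ for all $c\ni u$.
\end{itemize}
For balanced $f$, both $(Hf)(c,\alpha)$ and $(Df)(c,\alpha)$ equal $s+\frac13\sum_{u\in c}s(u,\alpha(u))$.

Put $\eta=\gamma/5000$ and $\rho=1-\eta\gamma/7$, and define
\[
K=I+\eta(H-D),\qquad G=I+\eta(H+D-4I).
\]
These matrices have the same positive diagonal. Off the diagonal, $|H-D|\le H+D$. Therefore
\begin{equation}\label{dom}
Kf=f\ \text{ for every balanced $f$},\qquad\text{and}\qquad|K|\le G\ \text{ entrywise}.
\end{equation}
Let $R:\R^{\mathcal{I}}\to\R^N$ be the summation map, $(Rx)(c)=\sum_\alpha x(c,\alpha)$.

\begin{lemma}\label{A1}
Every nonnegative $x\in\R^{\mathcal{I}}$ satisfies $\|Gx\|^2\le\rho\|Rx\|^2$.
\end{lemma}
\begin{proof}
The vector $x$ is a convex combination of vectors that have the same image under $R$ and at most one nonzero entry for each clause. By convexity, we may assume that $x$ is supported on pairs $(c,\sigma_c)$, one for each $c$. We identify $x$ with its values $(x_c)\in\R^N$. Write $x=\bar x\bm{1}+y$, where $y$ has mean zero, and define
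\[
Q(x)=\frac13\sum_u\Biggl\{\sum_{c\ni u}x_c^2-\frac1{d_u}\sum_{b=0,1}\Bigl(\sum_{c\ni u,\ \sigma_c(u)=b}x_c\Bigr)^2\Biggr\}.
\]
By the Cauchy--Schwarz inequality, this quadratic form satisfies $0\le Q(z)\le\|z\|^2$ for all $z\in\R^N$. The definitions give $x^TDx=2\|x\|^2$ and $x^THx=N\bar x^2+\|x\|^2-Q(x)$. Hence
\[
x^T(H+D-4I)x=-\mathcal{E},\qquad\text{where }\mathcal{E}=Q(x)+\|y\|^2 .
\]

Let $d_{ub}$ be the number of clauses $c\ni u$ with $\sigma_c(u)=b$. Assign to each variable its majority value. This assignment violates at least $\gamma N$ clauses, and in each of them $\sigma_c$ disagrees with it on some variable. It follows that
\[
Q(\bm{1})=\frac13\sum_u\frac{2d_{u0}d_{u1}}{d_u}\ge\frac13\sum_u\min\{d_{u0},d_{u1}\}\ge\frac{\gamma N}3 .
\]
Consequently, $\gamma N\bar x^2/3\le Q(x-y)\le2Q(x)+2Q(y)\le2\mathcal{E}$. Since also $\|y\|^2\le\mathcal{E}$, we obtain
\[
\|x\|^2=N\bar x^2+\|y\|^2\le7\mathcal{E}/\gamma .
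\]
The symmetric matrix $H+D-4I$ has absolute row sums at most $26$, so its operator norm is at most $26$. Therefore
\[
\|Gx\|^2\le\Bigl(1-\frac{2\eta\gamma}7+676\eta^2\Bigr)\|x\|^2\le\rho\|x\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
\emph{Step 1: products.} Every nonnegative array $x$ on $\mathcal{I}^t$ satisfies
\begin{equation}\label{tensor}
\|G^{\otimes t}x\|^2\le\rho^t\|R^{\otimes t}x\|^2 .
\end{equation}
This is the argument of Dinur and Steurer (2014). For $0\le j<t$, the array $(R^{\otimes j}\otimes I\otimes G^{\otimes(t-j-1)})x$ is nonnegative. Applying Lemma~\ref{A1} to each of its fibers in coordinate $j+1$ gives
\[
\|(R^{\otimes j}\otimes G^{\otimes(t-j)})x\|^2\le\rho\,\|(R^{\otimes(j+1)}\otimes G^{\otimes(t-j-1)})x\|^2 .
\]
Chaining these inequalities proves (\ref{tensor}).

\emph{Step 2: tuples of clauses.} Given a consistent family $a$, define an array $f$ on $\mathcal{I}^t$ by
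\[
f\bigl((c_1,\alpha_1),\dots,(c_t,\alpha_t)\bigr)
=a_J\bigl(\{z\in\Omega_J\mid z\text{ restricts to $\alpha_i$ on $c_i$ for all $i$}\}\bigr).
\]
Here $J$ is any set of at most $t+1$ clauses that contains $c_1,\dots,c_t$. By consistency, the choice of $J$ does not matter.

Every fiber of $f$ is balanced. To see this, fix $t-1$ coordinates, and let $c$ and $c'$ be two choices for the remaining clause. Choose a set $J$ containing $c$, $c'$ and the fixed clauses, and let $F\subset\Omega_J$ be the event specified by the fixed coordinates. For both $c$ and $c'$, the sum over all assignments $\alpha$ is $a_J(F)$. If both clauses contain $u$, the sum over those with $\alpha(u)=b$ is $a_J(F\cap\{z(u)=b\})$ in both cases.

By (\ref{dom}), $f=K^{\otimes t}f$, and hence $|f|\le G^{\otimes t}|f|$ entrywise. For each tuple $\tau=(c_1,\dots,c_t)$, keep one largest entry of $|f|$ among those belonging to $\tau$, and replace the others by zero. Call the resulting array $x$. Then $\|R^{\otimes t}x\|=\|x\|$. Since $G$ is symmetric, (\ref{tensor}) gives
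\[
\|x\|^2=\langle x,|f|\rangle\le\langle G^{\otimes t}x,|f|\rangle\le\rho^{t/2}\|x\|\,\|f\| .
\]
Let $J(\tau)$ be the set of clauses appearing in $\tau$. The entries of $f$ belonging to $\tau$ are those of $a_{J(\tau)}$, together with zeros. For a uniformly random tuple $\tau$, we have thus shown that
\begin{equation}\label{tuples}
\E\|a_{J(\tau)}\|_\infty^2\le\rho^t\,\E\|a_{J(\tau)}\|^2 .
\end{equation}

\emph{Step 3: sets of clauses.} Let $m_\infty$ and $m_2$ be the averages of $\|a_J\|_\infty^2$ and $\|a_J\|^2$ over the sets with $|J|=t$. Conditionally on its size, $J(\tau)$ is a uniformly random set. It has size $t$ with probability at least $(1-t/N)^t$, so the left side of (\ref{tuples}) is at least $(1-t/N)^tm_\infty$.

Suppose that $J'\subset J$, $|J|=t$ and $|J'|=t-j$. Each element of $\Omega_{J'}$ has at most $7^j$ extensions in $\Omega_J$, so $\|a_{J'}\|^2\le7^j\|a_J\|^2$. Averaging over such pairs shows that the mean of $\|a_{J'}\|^2$ over sets of size $t-j$ is at most $7^jm_2$. Given the earlier entries, each entry of $\tau$ repeats one of them with probability at most $t/N$. Therefore
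\[
\E\|a_{J(\tau)}\|^2\le m_2\,\E\,7^{\,t-|J(\tau)|}\le(1+6t/N)^tm_2 .
\]
For $t\le\delta N$, inequality (\ref{tuples}) now yields
\[
m_\infty\le\Bigl(\rho\,\frac{1+6\delta}{1-\delta}\Bigr)^tm_2 .
\]
Choose $\delta\in(0,1/2]$ so small that the expression in parentheses is at most $\sqrt\rho$, and define $\kappa$ by $2^{-\kappa}=\sqrt\rho$. Both constants depend only on $\gamma$, and $\kappa\in(0,1/2]$.
\end{proof}

\end{document}
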